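\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\norm}[1]{\lVert#1\rVert}
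\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{One Subregular Fixed Point Suffices: Global Strong Convergence and the Sharp Rate $o(k^{-3/4})$ for Krasnosel'ski\u{\i}-Mann Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Metric subregularity at a fixed point is normally used to analyze iterations that start near that point. We show that it affects all of them. If a nonexpansive operator on a Hilbert space has a single metrically subregular fixed point, then its inexact Krasnosel'ski\u{\i}-Mann iterations converge strongly from every starting point, although the limit may lie far from the subregular point. For constant relaxation, the residual of the exact iteration is then $o(k^{-3/4})$ instead of the general $o(k^{-1/2})$, and it is $o(1/k)$ if the fixed point set has nonempty relative interior. For H\"older subregularity of any order in $]0,1]$, we determine exactly which decay of the residual is guaranteed. The answer changes at order $1/3$. We finish with applications to generalized proximal point algorithms.
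\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47J25, 47H09, 65J15; Secondary 47H05, 49J53, 90C25.

\noindent{\bfseries Keywords:} Krasnosel'ski\u{\i}-Mann iterations, metric subregularity, strong convergence, asymptotic regularity, optimal rates, generalized proximal point algorithms.
}

\section{Introduction}

Our setting is a real Hilbert space $\HH$, whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$. We put $\NN:=\{0,1,2,\ldots\}$.

Consider a nonexpansive operator $T:\HH\to\HH$ with $\Fix T\neq\varnothing$, a point $x_0\in\HH$, and a sequence $(\lambda_k)_{k\in\NN}$ in $[0,1]$. The \emph{Krasnosel'ski\u{\i}-Mann iteration} is
\begin{equation}\label{eq:KM}
(\forall k\in\NN)\quad x_{k+1}=x_k+\lambda_k(Tx_k-x_k).
\end{equation}
Its \emph{inexact non-stationary} version uses nonexpansive operators $T_k$ and errors $e_k\in\HH$:
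\begin{equation}\label{eq:IKM}
(\forall k\in\NN)\quad x_{k+1}=x_k+\lambda_k(T_kx_k-x_k)+e_k.
\end{equation}
Iterations of $\alpha$-averaged operators with relaxation in $[0,1/\alpha]$ can be rewritten in this form. We always set
\[
\sigma_k:=\lambda_k(1-\lambda_k),\qquad \tau_k:=\sum_{i<k}\sigma_i,\qquad r_k:=\norm{x_k-Tx_k}.
\]

If $\tau_k\to\infty$, then \eqref{eq:KM} converges weakly to a fixed point \cite[Theorem~5.15]{BC}, but it need not converge strongly \cite{GL,Hundal}. The residual satisfies $r_k=O(\tau_k^{-1/2})$ \cite{CSV}. For constant $\lambda_k\in\left]0,1\right[$ it is $o(k^{-1/2})$, and this exponent is optimal \cite{DY}.

Stronger conclusions are usually drawn from an error bound
\begin{equation}\label{eq:EB}
\dist(y,\Fix T)\le\kappa\norm{y-Ty}^{\theta},
\end{equation}
or from a qualitative version of it, assumed on a set that contains the iterates. One line of work assumes it on the whole domain, on every bounded set, or on a ball containing the orbit \cite{SD,BNP,BLT,CRZ,KLN}. Another assumes it near one fixed point $\bar x$ and requires $x_0$ to be close to $\bar x$; see \cite{Leventhal} and \cite[Theorem~3]{LFP}. Ouyang's stability theorems \cite[Theorems~4.11 and~5.10]{Ouyang} are of the second kind: the initial distance to $\bar x$ plus the total error may not exceed the radius on which the bound holds.

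\emph{We ask what an error bound near one fixed point says about the iterations that never come near that point.} The answer has four parts.

\begin{itemize}
\item[\textbf{R1:}] One regular fixed point forces strong convergence for every starting point and every summable sequence of errors (Theorem~\ref{thm:strong} and Corollary~\ref{cor:strong}).

\item[\textbf{R2:}] If \eqref{eq:EB} holds near one fixed point, then the residual of every orbit decays faster than the general theory predicts (Theorem~\ref{thm:rate}). For constant $\lambda_k\in\left]0,1\right[$, the conclusions are as follows.
\[
\begin{array}{l|l|l}
\text{assumption}&\text{conclusion}&\text{consequence}\\ \hline
0<\theta\le\frac13& r_k=O\big(k^{-\frac1{2(1-\theta)}}\big)&\\[3pt]
\frac13<\theta\le1&\sum_k k^{1/2}r_k^2<\infty& r_k=o(k^{-3/4})\\[3pt]
\frac13<\theta\le1,\ \operatorname{ri}\Fix T\ne\varnothing&\sum_k(k^{1/2}r_k)^{1+1/\theta}<\infty& r_k=o\big(k^{-\frac12-\frac{\theta}{1+\theta}}\big)
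\end{array}
\]

\item[\textbf{R3:}] The middle column is exact. Every nonincreasing sequence with the stated property lies below the residuals of some orbit in the corresponding class (Theorem~\ref{thm:sharp}).

\item[\textbf{R4:}] We give a necessary and sufficient condition on the parameters of the generalized proximal point algorithm for strong convergence to a zero on all problems with one subregular zero (Theorem~\ref{thm:GPPA}).
\end{itemize}

The error bound is never applied to the iterates. We apply it to their shrunken copies $\bar x+t(x_k-\bar x)$, which are approximate fixed points near $\bar x$ and hence close to true fixed points. Fej\'er monotonicity with respect to those fixed points then restricts the original orbit.

Section~\ref{sec:aux} gathers preliminaries. Section~\ref{sec:strong} proves R1, Section~\ref{sec:rate} proves R2 and R3, and Section~\ref{sec:GPPA} proves R4. Section~\ref{sec:end} lists remaining questions.

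As for notation, $B[\bar x;\delta]$ is the closed ball with center $\bar x$ and radius $\delta$, $\dist(\cdot,C)$ is the distance to $C$, and $\Pro_C$ is the projector onto a nonempty closed convex set $C$. We write $\operatorname{ri}C$ for the interior of $C$ relative to its closed affine hull; it is nonempty whenever $C$ is nonempty, convex and finite-dimensional. The resolvent of a maximally monotone operator $A$ is $\J_A:=(\Id+A)^{-1}$. Other terminology follows \cite{BC}.

\section{Auxiliary Results}\label{sec:aux}

\subsection{Nonexpansive operators}

The next lemma is standard; compare \cite[Chapters~4 and~5]{BC}. We also use freely that fixed point sets of nonexpansive operators on $\HH$ are closed and convex.

\begin{lemma}\label{lem:basic}
Let $T:\HH\to\HH$ be nonexpansive, let $\lambda\in[0,1]$, and put $S:=\Id-T$, $G:=\Id-\lambda S$ and $\sigma:=\lambda(1-\lambda)$. Let $x,y\in\HH$.
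\begin{enumerate}
\item $\innp{Sx-Sy,x-y}\ge\frac12\norm{Sx-Sy}^2$. In particular, $S$ is monotone.
\item $\norm{x-y}^2-\norm{Gx-Gy}^2\ge2\sigma\innp{Sx-Sy,x-y}\ge\sigma\norm{Sx-Sy}^2$.
\item $\norm{SGx}\le\norm{Sx}$.
\item For every $s>0$ there is $q\in\HH$ with $x=q+sSq$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Expand $\norm{(x-y)-(Sx-Sy)}^2\le\norm{x-y}^2$.

(ii): The left side equals $2\lambda\innp{Sx-Sy,x-y}-\lambda^2\norm{Sx-Sy}^2$. Apply (i) twice.

(iii): $\norm{Gx-TGx}\le\norm{Gx-Tx}+\norm{x-Gx}=\norm{Sx}$.

(iv): Take the fixed point of the strict contraction $q\mapsto(x+sTq)/(1+s)$.
\end{proof}

Thus along \eqref{eq:KM} the sequence $(r_k)$ is nonincreasing, and so is $(\norm{x_k-z})$ for each $z\in\Fix T$.

Errors will be handled by the translation principle of Br\'ezis and Lions \cite{BL} and Lemaire \cite{Lemaire}, in the following form.

\begin{fact}\label{fact:Lemaire}{\rm\cite[Corollary~3.5]{Ouyang}}
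Let each $G_k:\HH\to\HH$ be nonexpansive, let $\sum_k\norm{e_k}<\infty$, let $x_{k+1}=G_kx_k+e_k$, and let $C\subseteq\HH$ be nonempty and closed. Suppose that for every $i\in\NN$ the translated sequence
\[
\xi_0(i)=x_i,\qquad \xi_{k+1}(i)=G_{k+i}\xi_k(i)
\]
converges strongly to a point of $C$. Then so does $(x_k)$.
\end{fact}

\begin{fact}\label{fact:KV}{\rm(Kirszbraun--Valentine \cite{Valentine})}
A nonexpansive map from a subset of $\HH$ into $\HH$ has a nonexpansive extension to $\HH$.
\end{fact}

\subsection{Regular and subregular fixed points}

\begin{definition}\label{def:reg}
Let $T:\HH\to\HH$ be nonexpansive, let $\bar x\in\Fix T$, and let $\theta\in\left]0,1\right]$.
\begin{enumerate}
\item $\bar x$ is \emph{regular}, with radius $\delta>0$, if $\dist(y_k,\Fix T)\to0$ for every sequence $(y_k)$ in $B[\bar x;\delta]$ with $y_k-Ty_k\to0$.
\item $\bar x$ is \emph{$\theta$-subregular}, with constants $\kappa,\delta>0$, if \eqref{eq:EB} holds for all $y\in B[\bar x;\delta]$.
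\end{enumerate}
Likewise, a zero $\bar x$ of a maximally monotone operator $A$ is \emph{$\theta$-subregular} if, for some $\kappa,\delta>0$, we have $\dist(y,\zer A)\le\kappa\dist(0,Ay)^\theta$ on $B[\bar x;\delta]$.
\end{definition}

For $\theta=1$ this is the usual metric subregularity of $\Id-T$, or of $A$, at $\bar x$ for $0$. Since $\norm{y-Ty}\le2\delta$ on $B[\bar x;\delta]$, a $\theta$-subregular fixed point is $\theta'$-subregular for $0<\theta'\le\theta$. It is clearly regular.

\subsection{Resolvents}

Part (i) below is classical. Part (ii) is \cite[Lemma~2.19]{Ouyang} when $\theta=1$, and the argument is the same in general.

\begin{lemma}\label{lem:res}
Let $A:\HH\to2^\HH$ be maximally monotone and let $c>0$.
\begin{enumerate}
\item $\norm{y-\J_{cA}y}\ge\min\{1,c\}\norm{y-\J_Ay}$ for all $y\in\HH$.
\item A point is a $\theta$-subregular zero of $A$ if and only if it is a $\theta$-subregular fixed point of the nonexpansive operator $2\J_{cA}-\Id$.
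\end{enumerate}
\end{lemma}

\begin{proof}
(i): Put $u:=(y-\J_{cA}y)/c$ and $v:=y-\J_Ay$. Monotonicity gives $\innp{v-cu,u-v}\ge0$, whence $(\norm v-\norm u)(\norm v-c\norm u)\le0$. Thus $\norm v\le\max\{1,c\}\norm u$, which is the claim.

(ii): Recall that $\Fix\J_{cA}=\zer A$. If $\bar x$ is a $\theta$-subregular zero and $y\in B[\bar x;\delta]$, then $\J_{cA}y\in B[\bar x;\delta]$, so
\[
\dist(y,\zer A)\le\norm{y-\J_{cA}y}+\kappa c^{-\theta}\norm{y-\J_{cA}y}^\theta.
\]
As $\norm{y-\J_{cA}y}$ is bounded on the ball, one implication follows. The other follows from $\norm{y-\J_{cA}y}\le c\dist(0,Ay)$, which holds because $y=\J_{cA}(y+cu)$ for $u\in Ay$.
\end{proof}

\section{Strong Convergence from Every Starting Point}\label{sec:strong}

In the next two lemmas the distinguished fixed point is the origin. The first transfers information from $x$ to $tx$. It is related to Bruck's observation \cite{Bruck} that convex combinations of approximate fixed points are approximate fixed points. What matters here is that the estimates involve $\innp{Sx,x}$, which is summable along orbits with the weights $\sigma_k$.

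\begin{lemma}\label{lem:in}
Let $T:\HH\to\HH$ be nonexpansive with $T0=0$, put $S:=\Id-T$, and let $x\in\HH$ and $t\in\left]0,1\right[$.
\begin{enumerate}
\item $\norm{S(tx)}^2\le2t\innp{Sx,x}$.
\item If $0$ is $\theta$-subregular with constants $\kappa,\delta$, and $t\norm x\le\delta$, then
\[
\dist(tx,\Fix T)\le2(1+\kappa)\max\big\{\innp{Sx,x}^{\frac\theta{1+\theta}},\ \norm{Sx}^\theta\big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Lemma~\ref{lem:basic}(i), applied to the pairs $(tx,0)$ and $(x,tx)$, gives
\[
\tfrac12\norm{S(tx)}^2\le t\innp{S(tx),x}\le t\innp{Sx,x}.
\]

(ii): Put $\mu:=\max\{\innp{Sx,x}^{1/(1+\theta)},\norm{Sx}\}$. If $\mu=0$, then $tx\in\Fix T$ by (i). Otherwise let $s:=\mu^{\theta-1}$, and use Lemma~\ref{lem:basic}(iv) to write $tx=q+sv$ with $v=Sq$. Since $\innp{v,q}\ge0$, we have $\norm q\le t\norm x\le\delta$ and $\innp{v,x}\ge0$.

Monotonicity at $(x,q)$ reads $\innp{Sx-v,(1-t)x+sv}\ge0$. Therefore
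\[
s\norm v^2\le(1-t)\innp{Sx,x}+s\innp{Sx,v}\le\mu^{1+\theta}+s\mu\norm v .
\]
Dividing by $s$ gives $\norm v^2\le\mu^2+\mu\norm v$, so $\norm v\le2\mu$. Finally,
\[
\dist(tx,\Fix T)\le s\norm v+\dist(q,\Fix T)\le2\mu^\theta+\kappa(2\mu)^\theta\le2(1+\kappa)\mu^\theta.\qedhere
\]
\end{proof}

The second lemma transfers information back from $tx$ to the orbit.

\begin{lemma}\label{lem:out}
Let $C\subseteq\HH$ be closed and convex with $0\in C$, and let $t\in\left]0,1\right[$. If $\norm{y-z}\le\norm{x-z}$ for all $z\in C$, then
\[
t\norm{y-x}\le\big(\norm x^2-\norm y^2\big)^{1/2}+2\dist(tx,C).
\]
\end{lemma}

\begin{proof}
Put $a:=\dist(tx,C)$ and $D:=\norm x^2-\norm y^2\ge0$. The hypothesis with $z=\Pro_C(tx)$ yields
\[
-D\le2\innp{y-x,z}\le2t\innp{y-x,x}+2a\norm{y-x}=-tD-t\norm{y-x}^2+2a\norm{y-x}.
\]
Hence $h:=t\norm{y-x}$ satisfies $h^2\le D+2ah$, and so $h\le\sqrt D+2a$.
\end{proof}

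\begin{theorem}\label{thm:strong}
Let $T:\HH\to\HH$ be nonexpansive with a regular fixed point $\bar x$ of radius $\delta$. For $k\in\NN$, let $T_k:\HH\to\HH$ be nonexpansive with $\Fix T\subseteq\Fix T_k$, and let $\omega_k\ge0$ satisfy
\begin{equation}\label{eq:dom}
\norm{y-T_ky}\ge\omega_k\norm{y-Ty}
\end{equation}
for all $y\in B[\bar x;\delta]$. Assume that $\sum_k\sigma_k\omega_k^2=\infty$ and $\sum_k\norm{e_k}<\infty$. Let $(x_k)$ be generated by \eqref{eq:IKM} from an arbitrary $x_0\in\HH$.
\begin{enumerate}
\item The sequence $(x_k)$ converges strongly.
\item If \eqref{eq:dom} also holds on $B[\bar x;R]$, where $R:=\norm{x_0-\bar x}+\sum_k\norm{e_k}$, then the limit lies in $\Fix T$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\bar x=0$. Put $S:=\Id-T$ and $S_k:=\Id-T_k$, and suppose first that $e_k\equiv0$. By Lemma~\ref{lem:basic}(ii), $(\norm{x_k-z})$ is nonincreasing for every $z\in\Fix T$, and
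\begin{equation}\label{eq:energy}
\sum_k\sigma_k\norm{S_kx_k}^2\le2\sum_k\sigma_k\innp{S_kx_k,x_k}\le\norm{x_0}^2.
\end{equation}
Choose $t\in\left]0,1\right[$ with $t\norm{x_0}\le\delta$. Then $tx_k\in B[0;\delta]$ for all $k$. By \eqref{eq:dom}, Lemma~\ref{lem:in}(i) and \eqref{eq:energy},
\[
\sum_k\sigma_k\omega_k^2\norm{S(tx_k)}^2\le\sum_k\sigma_k\norm{S_k(tx_k)}^2\le t\norm{x_0}^2 .
\]
Thus $S(tx_k)\to0$ along a subsequence, and regularity gives $\liminf_k\dist(tx_k,\Fix T)=0$.

Let $\ell:=\lim_k\norm{x_k}^2$. Lemma~\ref{lem:out} shows that
\[
t\sup_{n\ge k}\norm{x_n-x_k}\le\big(\norm{x_k}^2-\ell\big)^{1/2}+2\dist(tx_k,\Fix T).
\]
The right side has lower limit $0$, so $(x_k)$ is a Cauchy sequence. Under the hypothesis of (ii), \eqref{eq:energy} also gives $\sum_k\sigma_k\omega_k^2\norm{Sx_k}^2<\infty$. Then $\liminf_k\norm{Sx_k}=0$, and the limit is a fixed point of $T$.

Now allow errors. The assumptions survive the deletion of finitely many indices, and every translated sequence stays in $B[0;R]$. Hence the exact case applies to each translated sequence. Fact~\ref{fact:Lemaire} gives (i) with $C=\HH$ and (ii) with $C=\Fix T$.
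\end{proof}

Taking $T_k\equiv T$ and $\omega_k\equiv1$ gives the stationary case.

\begin{corollary}\label{cor:strong}
Let $T:\HH\to\HH$ be nonexpansive with at least one regular fixed point, let $\tau_k\to\infty$, and let $\sum_k\norm{e_k}<\infty$. For every $x_0\in\HH$, the iteration $x_{k+1}=x_k+\lambda_k(Tx_k-x_k)+e_k$ converges strongly to a fixed point of $T$.
\end{corollary}

\begin{remark}
We compare these results with earlier ones.
\begin{enumerate}
\item Corollary~\ref{cor:strong} contains two known sufficient conditions: regularity on bounded sets \cite{SD,BNP,CRZ}, and Moreau's condition that $\Fix T$ has an interior point \cite{Moreau}. It requires neither. On $\ell^2\times\RR$, let
\[
T(w,z):=\big((w_j-2^{-j}\max\{w_j-1,0\})_{j},\,0\big).
\]
The origin is $1$-subregular and $\Fix T$ has empty interior. If $u_j$ is the $j$th unit vector, then $(2u_j,0)$ has residual $2^{-j}$ and distance $1$ from $\Fix T$.

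\item In \cite[Theorem~4.11]{Ouyang}, the operators are $\alpha_k$-averaged, share the fixed point set $C$, and are subregular on a common ball with constants $\gamma_k$. Apply Theorem~\ref{thm:strong} to the underlying nonexpansive operators, with $T=\Pro_C$ and $\omega_k=1/(\alpha_k\gamma_k)$. Strong convergence follows with no restriction on $x_0$ or on the size of the total error. In the notation of that paper, the parameters need only satisfy $\sum_k\lambda_k(1/\alpha_k-\lambda_k)/\gamma_k^2=\infty$.

\item Some extra hypothesis is needed in Theorem~\ref{thm:strong}(ii). On $\RR$, take $T=\Pro_{]-\infty,0]}$, $\bar x=-1$, $\delta=1$, $T_k=\Id-2^{-k}(\Id-T)$, $\omega_k=1$ and $\lambda_k=\frac12$. The orbit of $1$ tends to $\prod_k(1-2^{-k-1})>0$.

\item Suppose that every fixed point is $1$-subregular, with no uniformity in the constants, and that $0<\inf_k\lambda_k\le\sup_k\lambda_k<1$. By Corollary~\ref{cor:strong}, each orbit of \eqref{eq:KM} enters the ball of subregularity around its limit. The local result \cite[Theorem~4.9]{Ouyang} then shows that every orbit converges $R$-linearly.
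\end{enumerate}
\end{remark}

Alternating projections can fail to converge strongly \cite{Hundal}, but they do converge strongly for boundedly regular pairs of sets \cite{BB}. Regularity on one ball is enough.

\begin{corollary}
Let $C_1,C_2\subseteq\HH$ be closed and convex, let $\bar x\in C_1\cap C_2$, and let $\delta>0$. Suppose that $\dist(y_k,C_1\cap C_2)\to0$ whenever $(y_k)$ lies in $B[\bar x;\delta]$ and $\dist(y_k,C_1)+\dist(y_k,C_2)\to0$. Then $((\Pro_{C_1}\Pro_{C_2})^kx_0)$ converges strongly to a point of $C_1\cap C_2$ for every $x_0\in\HH$.
\end{corollary}

\begin{proof}
The operator $Q:=\Pro_{C_1}\Pro_{C_2}$ equals $\frac13\Id+\frac23T$ for a nonexpansive $T$ with $\Fix T=C_1\cap C_2$ \cite[Chapter~4]{BC}. Moreover,
\[
\dist(y,C_1)\le\norm{y-Qy}\quad\text{and}\quad\dist(y,C_2)^2\le\norm{y-\bar x}^2-\norm{Qy-\bar x}^2 .
\]
So $\bar x$ is a regular fixed point of $T$, and Corollary~\ref{cor:strong} applies with $\lambda_k\equiv\frac23$.
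\end{proof}

\section{Residual Rates of Krasnosel'ski\u{\i}-Mann Iterations}\label{sec:rate}

In this section $\tau_k\to\infty$. For $j\in\NN$, put
\[
n_j:=\min\{n:\tau_n\ge4^j\},\qquad I_j:=\{k:n_j\le k<n_{j+1}\}.
\]
Because $\sigma_k\le\frac14$, we have $4^j\le\tau_{n_j}<4^j+\frac14$. Consequently,
\begin{equation}\label{eq:blocks}
4^j\le\tau_k<4^{j+1}\quad(k\in I_j),\qquad 4^j\le\sum_{k\in I_j}\sigma_k\le4^{j+1}.
\end{equation}

\begin{lemma}\label{lem:cond}
Let $(\phi_k)$ be nonnegative and nonincreasing, let $\beta>0$, and put $y_j:=4^{j\beta}\phi_{n_j}$.
\begin{enumerate}
\item $\phi_k=O(\tau_k^{-\beta})$ if and only if $(y_j)$ is bounded.
\item Let $p\ge1$ and $p\beta>1$. Then $\sum_k\sigma_k\tau_k^{p\beta-1}\phi_k^p<\infty$ if and only if $(y_j)\in\ell^p$. In that case $\phi_k=o(\tau_k^{-\beta})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Combine \eqref{eq:blocks} with $\phi_{n_{j+1}}\le\phi_k\le\phi_{n_j}$ for $k\in I_j$.
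\end{proof}

\subsection{Upper bounds}

The next inequality needs no regularity. It says that an orbit which moves little during a time of order $s$ has a small residual after a time $s^2$. Its proof starts from the inequality behind Baillon's ergodic theorem \cite{Baillon}.

\begin{proposition}\label{prop:window}
Let $T:\HH\to\HH$ be nonexpansive and let $(x_k)$ follow \eqref{eq:KM}. Let $s>0$, and let $m,n>k$ satisfy
\[
L:=\sum_{i=k}^{m-1}\lambda_i\ge s+1\quad\text{and}\quad\tau_n-\tau_k\ge s^2 .
\]
Then
\[
r_n\le\frac{4\Delta}s,\qquad\text{where}\quad\Delta:=\frac1L\sum_{i=k}^{m-1}\lambda_i\norm{x_i-x_k}.
\]
\end{proposition}

\begin{proof}
Put $S:=\Id-T$ and write $x_k=q+sv$ with $v=Sq$. Then $Tq=q-v$ and $x_k-Tq=(s+1)v$. By convexity of $\norm\cdot^2$ and nonexpansiveness,
\begin{align*}
\norm{x_{i+1}-Tq}^2&\le(1-\lambda_i)\norm{x_i-Tq}^2+\lambda_i\norm{x_i-q}^2\\
&=\norm{x_i-Tq}^2-\lambda_i\big((2s+1)\norm v^2+2\innp{x_i-x_k,v}\big).
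\end{align*}
Summing over $k\le i<m$, we obtain
\[
L\big((2s+1)\norm v^2-2\Delta\norm v\big)\le(s+1)^2\norm v^2\le L(s+1)\norm v^2 .
\]
Hence $\norm v\le2\Delta/s$.

Now run the same iteration from $q$: set $q_k:=q$ and $q_{i+1}:=q_i-\lambda_iSq_i$. By Lemma~\ref{lem:basic}(ii),
\[
\sum_{i=k}^{n-1}\sigma_i\norm{Sx_i-Sq_i}^2\le\norm{x_k-q}^2=s^2\norm v^2 .
\]
Since $\tau_n-\tau_k\ge s^2$, some $i$ with $k\le i<n$ satisfies $\norm{Sx_i-Sq_i}\le\norm v$. Residuals are nonincreasing along both orbits, so $r_n\le r_i\le\norm{Sq_i}+\norm v\le2\norm v$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $T:\HH\to\HH$ be nonexpansive with a $\theta$-subregular fixed point $\bar x$, with constants $\kappa,\delta$. Let $(x_k)$ follow \eqref{eq:KM} from an arbitrary $x_0\in\HH$.
\begin{enumerate}
\item If $\theta\le\frac13$, then $r_k\le C(1+\tau_k)^{-\frac1{2(1-\theta)}}$. The constant $C$ depends only on $\theta,\kappa,\delta$ and an upper bound for $\norm{x_0-\bar x}$.
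\item If $\theta>\frac13$, then $\sum_k\sigma_k\tau_k^{1/2}r_k^2<\infty$ and $r_k=o(\tau_k^{-3/4})$.
\item If $\theta>\frac13$ and $\operatorname{ri}\Fix T\ne\varnothing$, then $\sum_k\sigma_k(\tau_k^{1/2}r_k)^{1+1/\theta}<\infty$ and $r_k=o\big(\tau_k^{-\frac12-\frac\theta{1+\theta}}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $\bar x=0$, and put $F:=\Fix T$, $S:=\Id-T$ and $p:=1+1/\theta$. Fix $R\ge\norm{x_0}$ and $t:=\delta/(R+2\delta)$, so that $t\norm{x_k}\le\delta$ for all $k$. Let $z:=0$ in (i) and (ii), and let $z\in\operatorname{ri}F$ in (iii). The symbol $\lesssim$ hides constants that depend only on $\theta,\kappa,\delta,R$ and, in (iii), on $z$ and $F$. Define
\[
E_k:=\norm{x_k}^2+\norm{x_k-z}^2,\quad\varepsilon_k:=\innp{Sx_k,x_k},\quad D_j:=E_{n_j}-E_{n_{j+1}},\quad\rho_j:=r_{n_j}.
\]
Both summands of $E_k$ are nonincreasing. Thus $\sum_jD_j\le E_0$ and $\rho_j\le2R$, and Lemma~\ref{lem:basic}(ii) gives $0\le2\sigma_k\varepsilon_k\le E_k-E_{k+1}$. By Lemma~\ref{lem:in}(ii),
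\begin{equation}\label{eq:dist}
(\forall i\ge n_j)\quad\dist(tx_i,F)\lesssim\varepsilon_i^{1/p}+\rho_j^\theta .
\end{equation}

\emph{Step 1: a window with little loss of energy.} Fix $j$, and put $s:=2^j$ and $\Lambda:=\{k:s^2\le\tau_k<2s^2\}\subseteq I_j$. Then
\[
\sum_{k\in\Lambda}\sigma_k\ge s^2-\tfrac14\ge\tfrac34s^2 .
\]
For $k\in\Lambda$, let $m(k)$ be the least index with $\tau_{m(k)}\ge\tau_k+2s$. Since $\tau_k+2s<4s^2$, we have $m(k)\le n_{j+1}$.

Given $i$, consider those $k\in\Lambda$ with $k\le i<m(k)$. If $k_0$ is the least of them, their weights $\sigma_k$ add up to at most $\tau_{i+1}-\tau_{k_0}<2s+\frac14\le\frac94s$. Writing $E_k-E_{m(k)}$ as a telescoping sum, we deduce that
\[
\sum_{k\in\Lambda}\sigma_k\Big(\frac{E_k-E_{m(k)}}s+\varepsilon_k\Big)\le\frac94D_j+\frac12D_j .
\]
We may therefore fix $k\in\Lambda$ such that, with $m:=m(k)$,
\begin{equation}\label{eq:good}
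E_k-E_m\le\frac{4D_j}s\quad\text{and}\quad\varepsilon_k\le\frac{4D_j}{s^2}.
\end{equation}
Let $L$ and $\Delta$ be as in Proposition~\ref{prop:window}. Since $L\ge\tau_m-\tau_k\ge2s\ge s+1$ and $\tau_{n_{j+1}}-\tau_k\ge s^2$, that proposition gives
\begin{equation}\label{eq:rhoDelta}
\rho_{j+1}\le4\cdot2^{-j}\Delta .
\end{equation}

\emph{Step 2: the general recursion.} Put $a_j:=(4^{-j}D_j)^{1/p}+\rho_j^\theta$. By \eqref{eq:dist} and \eqref{eq:good}, $\dist(tx_k,F)\lesssim a_j$. Apply Lemma~\ref{lem:out} with $x=x_k$ and $y=x_i$ for $k\le i<m$. It gives $\Delta\lesssim(2^{-j}D_j)^{1/2}+a_j$, so by \eqref{eq:rhoDelta},
\begin{equation}\label{eq:rec1}
\rho_{j+1}\lesssim4^{-\frac34j}D_j^{1/2}+4^{-(\frac12+\frac1p)j}D_j^{1/p}+2^{-j}\rho_j^\theta .
\end{equation}

\emph{Step 3: the recursion in case} (iii). Let $M$ be the closed linear span of $F$, and choose $\eta>0$ with $B[z;\eta]\cap M\subseteq F$. We treat the component in $M$ by the usual argument for interior points \cite{Moreau}. For $i\ge k$ and $h\in M$ with $\norm h\le\eta$, the inequality $\norm{x_i-z-h}\le\norm{x_k-z-h}$ gives $2\innp{x_k-x_i,h}\le E_k-E_i$. Thus
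\[
2\eta\norm{\Pro_M(x_i-x_k)}\le E_k-E_i .
\]
For the orthogonal component, $F\subseteq M$ gives $t\norm{\Pro_{M^\perp}x_i}\le\dist(tx_i,F)$. Hence
\begin{equation}\label{eq:split}
\norm{x_i-x_k}\le\frac{E_k-E_i}{2\eta}+\frac{\dist(tx_i,F)+\dist(tx_k,F)}t .
\end{equation}
The identity $\norm{x_i}^2-\norm{x_{i+1}}^2=2\lambda_i\varepsilon_i-\lambda_i^2r_i^2$ and \eqref{eq:good} show that
\[
\frac1L\sum_{i=k}^{m-1}\lambda_i\varepsilon_i\le\frac{E_k-E_m}{2L}+\frac{\rho_j^2}2\le4^{-j}D_j+\rho_j^2 .
\]
By \eqref{eq:dist} and Jensen's inequality,
\[
\frac1L\sum_{i=k}^{m-1}\lambda_i\dist(tx_i,F)\lesssim(4^{-j}D_j+\rho_j^2)^{1/p}+\rho_j^\theta\lesssim a_j,
\]
where the last step uses $2/p\ge\theta$ and $\rho_j\le2R$. Averaging \eqref{eq:split} now gives $\Delta\lesssim2^{-j}D_j+a_j$. Since $p\ge2$ and $D_j\le E_0$, this means $\Delta\lesssim a_j$. So the first term of \eqref{eq:rec1} disappears:
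\begin{equation}\label{eq:rec2}
\rho_{j+1}\lesssim4^{-(\frac12+\frac1p)j}D_j^{1/p}+2^{-j}\rho_j^\theta .
\end{equation}

\emph{Step 4: solving the recursions.} For an exponent $\beta$ specified below, put $y_j:=4^{j\beta}\rho_j$ and $\gamma:=\frac12-(1-\theta)\beta$. Then $4^{j\beta}2^{-j}\rho_j^\theta=4^{-j\gamma}y_j^\theta$.

(i): Take $\beta=\frac1{2(1-\theta)}$, so that $\gamma=0$. As $\theta\le\frac13$, we have $\beta\le\min\{\frac34,\frac12+\frac1p\}$. Hence \eqref{eq:rec1} gives $y_{j+1}\lesssim1+y_j^\theta$. Since $\theta<1$ and $y_0\le2R$, it follows that $y_j\lesssim1$. The claim follows from \eqref{eq:blocks} for $k\ge n_0$, and from $r_k\le2R$ for $k<n_0$.

(ii): Take $\beta=\frac34$, so that $\gamma=(3\theta-1)/4>0$. By \eqref{eq:rec1},
\begin{equation}\label{eq:y}
y_{j+1}\lesssim g_j+4^{-j\gamma}y_j^\theta
\end{equation}
with $g_j:=D_j^{1/2}+4^{-(\frac1p-\frac14)j}$. Since $p<4$, we have $(g_j)\in\ell^2$. From $y_j^\theta\le1+y_j$ we get $y_{j+1}\le C'+\frac12y_j$ for some $C'$ and all large $j$, so $(y_j)$ is bounded. Then \eqref{eq:y} gives $(y_j)\in\ell^2$, and Lemma~\ref{lem:cond}(ii) applies.

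(iii): Take $\beta=\frac12+\frac1p$, so that $\gamma=\frac{\theta(3\theta-1)}{2(1+\theta)}>0$. By \eqref{eq:rec2}, inequality \eqref{eq:y} holds with $g_j:=D_j^{1/p}$, and now $(g_j)\in\ell^p$. As before, $(y_j)\in\ell^p$. Lemma~\ref{lem:cond}(ii) applies with $p\beta-1=p/2$.
\end{proof}

\begin{remark}
Borwein, Li and Tam \cite[Theorem~3.3]{BLT} assume \eqref{eq:EB} on every bounded set. For $\theta<1$ and constant relaxation, they obtain convergence of the iterates at the rate $O(k^{-\theta/(2(1-\theta))})$. Together with $r_{2k}=O(k^{-1/2}\dist(x_k,\Fix T))$, this gives $r_k=O(k^{-1/(2(1-\theta))})$. Theorem~\ref{thm:rate}(i) shows that for $\theta\le\frac13$ the same residual rate follows from the error bound near one point. Theorem~\ref{thm:sharp} will show that this is false for $\frac13<\theta<1$.
\end{remark}

The uniform constant in Theorem~\ref{thm:rate}(i) yields a rate in the presence of errors.

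\begin{corollary}
Let $T$ be nonexpansive with a $\theta$-subregular fixed point, and put $\beta:=\frac1{2(1-\min\{\theta,1/3\})}$. Let $(x_k)$ follow \eqref{eq:IKM} with $T_k\equiv T$ and $\sum_k\norm{e_k}<\infty$. Then there is $C$ such that
\[
(\forall i\le n)\quad r_n\le C(1+\tau_n-\tau_i)^{-\beta}+2\sum_{k=i}^{n-1}\norm{e_k}.
\]
\end{corollary}

\begin{proof}
The starting points $x_i$ of the translated sequences are bounded, so Theorem~\ref{thm:rate}(i), with order $\min\{\theta,\frac13\}$, applies to all of them with one constant. Moreover, $\norm{x_n-\xi_{n-i}(i)}\le\sum_{k=i}^{n-1}\norm{e_k}$ by induction, and $\Id-T$ is $2$-Lipschitz.
\end{proof}

\subsection{Optimality of the bounds}

The construction below uses two known devices. One is a direct sum of plane rotations, as in the lower bounds of Davis and Yin \cite{DY}. The other is the extension of a prescribed orbit to a nonexpansive operator, as in \cite{GL}. The new ingredient is a slow drift in an additional coordinate, which makes the rotations compatible with an error bound elsewhere.

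\begin{theorem}\label{thm:sharp}
Suppose that $\sup_k\lambda_k<1$, and let $(\phi_k)$ be nonnegative and nonincreasing. In each of the following cases there exist a nonexpansive $T:\ell^2\to\ell^2$ with the stated property and an orbit \eqref{eq:KM} with $r_k\ge\phi_k$ for all $k$.
\begin{enumerate}
\item If $0<\theta\le\frac13$ and $\phi_k=O\big(\tau_k^{-\frac1{2(1-\theta)}}\big)$, then $T$ can be chosen with a unique fixed point, which is $\theta$-subregular.
\item If $\sum_k\sigma_k\tau_k^{1/2}\phi_k^2<\infty$, then $T$ can be chosen with a $1$-subregular fixed point.
\item If $\frac13<\theta\le1$ and $\sum_k\sigma_k(\tau_k^{1/2}\phi_k)^{1+1/\theta}<\infty$, then $T$ can be chosen with a $\theta$-subregular fixed point and with $\Fix T$ contained in a line.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W:=\ell^2(\NN;\mathbb C)$, regarded as a real Hilbert space. Both $W$ and $W\times\RR$ are isometric to $\ell^2$. Put $p:=1+1/\theta$ in case (iii).

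\emph{Step 1: the rotations.} Set $b_0:=\exp(4)\phi_0$ and $b_j:=\exp(4)2^j\phi_{n_j}$ for $j\ge1$. By Lemma~\ref{lem:cond}, the three hypotheses give, respectively,
\begin{equation}\label{eq:b}
b_j\le C\,2^{-\frac{j\theta}{1-\theta}},\qquad\sum_j2^jb_j^2<\infty,\qquad\sum_j4^jb_j^p<\infty .
\end{equation}
In each case $(b_j)\in W$. Let $K:=\{w\in W:(\forall j)\ |w_j|\le b_j\}$.

Choose $\zeta_j\in\mathbb C$ with $|\zeta_j|=1$ and $|1-\zeta_j|=2^{-j}$. Define the linear isometry $Uw:=(\zeta_jw_j)_j$ and put $V:=\Id-U$. Let $w^0:=(b_j)_j$ and $w^{k+1}:=w^k-\lambda_kVw^k$. Then
\begin{equation}\label{eq:w}
|w^{k+1}_j|^2=(1-\sigma_k4^{-j})|w^k_j|^2 .
\end{equation}
Since $\exp(-2u)\le1-u\le\exp(-u)$ on $[0,\frac14]$, we get
\begin{equation}\label{eq:w2}
b_j\exp(-\tau_k4^{-j})\le|w^k_j|\le b_j\exp(-\tau_k4^{-j}/2).
\end{equation}
In particular $w^k\in K$. Take $j=0$ if $k<n_1$, and otherwise take the $j$ with $k\in I_j$. Then $\tau_k4^{-j}<4$, so
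\begin{equation}\label{eq:lower}
\norm{Vw^k}\ge2^{-j}|w_j^k|\ge\phi_k .
\end{equation}

\emph{Step 2: case} (i). Let $T:=U\Pro_K$ on $W$. Its orbit from $w^0$ is $(w^k)$, so $r_k\ge\phi_k$ by \eqref{eq:lower}.

For $w\in W$, put $\pi:=\Pro_Kw$ and $r:=\norm{w-Tw}$. In each coordinate, either $\pi_j=0$ or $w_j-\pi_j$ is a nonnegative multiple of $\pi_j$. Hence $\innp{w-\pi,V\pi}\ge0$. As $w-Tw=(w-\pi)+V\pi$, both $\norm{w-\pi}$ and $\norm{V\pi}$ are at most $r$. Therefore
\[
|\pi_j|\le\min\big\{2^jr,\ C\,2^{-\frac{j\theta}{1-\theta}}\big\}.
\]
If $r=0$, then $w=0$. If $r>0$, use the first bound when $2^j\le r^{\theta-1}$ and the second otherwise. Summing the two geometric series gives $\norm\pi\le C'r^\theta$, with $C'$ independent of $w$. So $\norm w\le r+C'r^\theta$, which proves (i).

\emph{Step 3: the drift in cases} (ii) \emph{and} (iii). Let $f$ be the indicator function of $K$ in case (ii), and let $f:=\frac1p\norm\cdot^p$ in case (iii). With $f^*$ the Fenchel conjugate, put $h_k:=f(w^k)+f^*(Vw^k)$. Explicitly,
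\[
h_k=\sum_j2^{-j}b_j|w^k_j|\ \text{ in (ii)},\qquad h_k=\frac{\norm{w^k}^p}p+\frac{\norm{Vw^k}^{1+\theta}}{1+\theta}\ \text{ in (iii)}.
\]
By \eqref{eq:w}, $(1-\sigma_k)^{1/2}|w^k_j|\le|w_j^{k+1}|\le|w_j^k|$. The exponents $1$, $p$ and $1+\theta$ are at most $4$, so $(1-\sigma_k)^2h_k\le h_{k+1}\le h_k$. Thus
\begin{equation}\label{eq:h}
0\le h_k-h_{k+1}\le2\lambda_kh_k .
\end{equation}

We claim that $\sum_k\lambda_kh_k<\infty$. Since $\sup_k\lambda_k<1$, it suffices to bound $\sum_k\sigma_kh_k$.

In case (ii), \eqref{eq:w} gives $\sigma_k|w_j^k|\le2\cdot4^j(|w^k_j|-|w_j^{k+1}|)$. Hence $\sum_k\sigma_kh_k\le2\sum_j2^jb_j^2<\infty$ by \eqref{eq:b}.

In case (iii), put $\tilde b_j:=4^{j/p}b_j$, so that $(\tilde b_j)\in\ell^p$. For $i\in\mathbb Z$, put $\chi_i:=4^{i/p}\exp(-4^i/2)$. Both $(\chi_i)$ and $(2^i\chi_i)$ are summable over $\mathbb Z$. For $k\in I_l$, \eqref{eq:w2} gives
\[
4^{l/p}\norm{w^k}\le\sum_j\chi_{l-j}\tilde b_j,\qquad 4^{(\frac12+\frac1p)l}\norm{Vw^k}\le\sum_j2^{l-j}\chi_{l-j}\tilde b_j .
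\]
By Young's convolution inequality, both right sides belong to $\ell^p$ as functions of $l$. In view of \eqref{eq:blocks}, the first estimate gives $\sum_k\sigma_k\norm{w^k}^p<\infty$. The second gives $\sum_k\sigma_k\norm{Vw^k}^{1+\theta}<\infty$, because $(\frac12+\frac1p)(1+\theta)=\frac{1+3\theta}2>1$. This proves the claim.

\emph{Step 4: the operator.} In $W\times\RR$, put
\[
z_k:=1+h_0+\sum_{i\ge k}\lambda_ih_i,\qquad x_k:=(w^k,z_k),
\]
and define
\[
Tx_k:=(Uw^k,z_k-h_k)\quad(k\in\NN),\qquad T(w,z):=(\prox_fw,z)\quad(w\in W,\ z\le0).
\]
We check that $T$ is well defined and nonexpansive on this set. On the half-space $\{z\le0\}$ this is clear. For $i<k$, \eqref{eq:h} gives $0\le h_i-h_k\le2(z_i-z_k)$. Since $U$ is an isometry, $\norm{Tx_i-Tx_k}\le\norm{x_i-x_k}$.

It remains to compare $x_k$ with a point $(w,z)$ such that $z\le0$. Put $\pi:=\prox_fw$. From $w-\pi\in\partial f(\pi)$ we get
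\[
\norm{w^k-\pi}^2\le\norm{w^k-w}^2+2f(w^k)-2f(\pi).
\]
Using $\norm{Uw^k}=\norm{w^k}$ and the Fenchel--Young inequality, we conclude that
\[
\norm{Uw^k-\pi}^2=\norm{w^k-\pi}^2+2\innp{Vw^k,\pi}\le\norm{w^k-w}^2+2h_k .
\]
The last coordinate compensates for the excess $2h_k$. Indeed, $z_k-z\ge1+h_k$, so
\[
(z_k-h_k-z)^2=(z_k-z)^2-h_k\big(2(z_k-z)-h_k\big)\le(z_k-z)^2-2h_k .
\]
Adding the last two displays finishes the check. Extend $T$ to $W\times\RR$ by Fact~\ref{fact:KV}. Then $(x_k)$ follows \eqref{eq:KM}, and $r_k\ge\norm{Vw^k}\ge\phi_k$.

\emph{Step 5: subregularity.} The point $\bar x:=(0,-1)$ is fixed. Let $y=(w,z)\in B[\bar x;1]$, so that $z\le0$, and put $\pi:=\prox_fw$ and $r:=\norm{y-Ty}=\norm{w-\pi}\le2$.

In case (ii), $Ty=(\Pro_Kw,z)$ is a fixed point. Hence $\dist(y,\Fix T)\le r$.

In case (iii), $w-\pi=\norm\pi^{p-2}\pi$, so $\norm\pi=r^\theta$. As $(0,z)$ is fixed,
\[
\dist(y,\Fix T)\le\norm w\le r+r^\theta\le3r^\theta .
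\]
This also shows that every fixed point in $B[\bar x;1]$ has $w=0$. By convexity, $\Fix T\subseteq\{0\}\times\RR$.
\end{proof}

\begin{remark}
Let $\lambda_k\equiv\frac12$.
\begin{enumerate}
\item The choice $\phi_k=(k+2)^{-3/4}/\log(k+2)$ in Theorem~\ref{thm:sharp}(ii) shows that the exponent $\frac34$ is optimal. This remains so even for operators that coincide with a projector on a half-space.

\item If $\Fix T$ has an interior point, then every orbit has finite length \cite[Proposition~5.10]{BC}. A $1$-subregular fixed point does not guarantee this, even when $\Fix T$ is one-dimensional. Take $\theta=1$ and $\phi_k=1/((k+2)\log(k+2))$ in Theorem~\ref{thm:sharp}(iii).

\item Let $(h_k)$ be any positive, nonincreasing, summable sequence. On $\RR$, put $x_k:=\frac12\sum_{i\ge k}h_i$, $Tx_k:=x_k-h_k$, and $T:=\Id$ on $\left]-\infty,0\right]$. This map is nonexpansive, because $0\le h_i-h_k\le2(x_i-x_k)$ for $i<k$ and $h_k\le2x_k$. After extension, $-1$ is a $1$-subregular fixed point and $r_k=h_k$. So for $\theta=1$ the rate $o(1/k)$ in Theorem~\ref{thm:rate}(iii) has the optimal exponent already on $\RR$. The iterates themselves can converge arbitrarily slowly.
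\end{enumerate}
\end{remark}

\section{Applications to Generalized Proximal Point Algorithms}\label{sec:GPPA}

Let $A:\HH\to2^\HH$ be maximally monotone. Given $\mu_k\in[0,2]$ and $c_k>0$, the \emph{generalized proximal point algorithm} is
\begin{equation}\label{eq:GPPA}
(\forall k\in\NN)\quad x_{k+1}=(1-\mu_k)x_k+\mu_k\J_{c_kA}x_k+e_k .
\end{equation}
It is \eqref{eq:IKM} with $T_k=2\J_{c_kA}-\Id$ and $\lambda_k=\mu_k/2$, so that $\sigma_k=\frac14\mu_k(2-\mu_k)$.

The necessity part of the next theorem uses the rotation example of Br\'ezis and Lions \cite{BL}.

\begin{theorem}\label{thm:GPPA}
For sequences $(\mu_k)$ in $[0,2]$ and $(c_k)$ in $\left]0,\infty\right[$, the following are equivalent.
\begin{enumerate}
\item $\sum_k\mu_k(2-\mu_k)\min\{1,c_k\}^2=\infty$.
\item For every real Hilbert space, every maximally monotone $A$ with a $\theta$-subregular zero for some $\theta\in\left]0,1\right]$, every $x_0$, and all errors with $\sum_k\norm{e_k}<\infty$, the sequence \eqref{eq:GPPA} converges strongly to a zero of $A$.
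\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): By Lemma~\ref{lem:res}, $T:=2\J_A-\Id$ has a regular fixed point, and \eqref{eq:dom} holds on all of $\HH$ with $\omega_k=\min\{1,c_k\}$. Also $\Fix T_k=\Fix T=\zer A$. Apply Theorem~\ref{thm:strong}.

(ii)$\Rightarrow$(i): On $\RR^2=\mathbb C$, let $A$ be multiplication by the imaginary unit. Its only zero is $0$, which is $1$-subregular. With $e_k\equiv0$,
\[
|x_{k+1}|^2=\Big(1-\mu_k(2-\mu_k)\frac{c_k^2}{1+c_k^2}\Big)|x_k|^2 .
\]
Every factor is positive, and $c_k^2/(1+c_k^2)\le\min\{1,c_k\}^2$. If (i) fails, the infinite product is positive, so no orbit with $x_0\ne0$ tends to $0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:GPPA} improves \cite[Theorem~5.10]{Ouyang} in three respects.
\begin{itemize}
\item The requirement $\norm{x_0-\bar x}+\sum_k\norm{e_k}\le\delta$ is removed.
\item The conditions $\inf_kc_k>0$ and $0<\liminf_k\mu_k\le\limsup_k\mu_k<2$ give way to a condition that is also necessary.
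\item Subregularity of any H\"older order is allowed.
\end{itemize}
\end{remark}

\begin{corollary}
Let $A$ have a $\theta$-subregular zero. In \eqref{eq:GPPA}, let $c_k\equiv c$, $e_k\equiv0$ and $\sum_k\mu_k(2-\mu_k)=\infty$. Then Theorem~\ref{thm:rate} holds with $r_k=2\norm{x_k-\J_{cA}x_k}$ and $\Fix T=\zer A$. If $\sup_k\mu_k<2$, these conclusions are optimal in the sense of Theorem~\ref{thm:sharp}.

In particular, if $A$ is metrically subregular at one zero, then every sequence $x_{k+1}=\J_{cA}x_k$ satisfies
\[
\dist(0,Ax_k)=o(k^{-3/4}),
\]
and $\dist(0,Ax_k)=o(1/k)$ if $\zer A$ is finite-dimensional.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:res}(ii), Theorem~\ref{thm:rate} applies to $T=2\J_{cA}-\Id$. Conversely, every nonexpansive operator on $\HH$ has this form for some maximally monotone $A$ \cite[Chapter~23]{BC}, so the same lemma transfers Theorem~\ref{thm:sharp}. For the last assertion, note that $(x_k-x_{k+1})/c\in Ax_{k+1}$.
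\end{proof}

\section{Conclusion and Future Work}\label{sec:end}

An error bound near a single fixed point makes every Krasnosel'ski\u{\i}-Mann orbit converge strongly, and this survives summable errors. It also speeds up the residual of every orbit. For H\"older order $\theta\le\frac13$, the residual rate matches the one known under an error bound on all bounded sets. For larger $\theta$, the exponent stays at $\frac34$ in general and rises to $\frac12+\frac\theta{1+\theta}$ when the fixed point set has nonempty relative interior.

Two questions are not settled here. First, the operators in Theorem~\ref{thm:sharp} act on $\ell^2$, and we have not determined the optimal rates for $\theta<1$ in a fixed finite dimension. Second, our rates for \eqref{eq:GPPA} assume a constant $c_k$. It would be useful to have sharp rates for all parameters covered by Theorem~\ref{thm:GPPA}.

\begin{thebibliography}{99}

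\bibitem{Baillon} J.-B. Baillon. Un th\'eor\`eme de type ergodique pour les contractions non lin\'eaires dans un espace de Hilbert. \emph{C. R. Acad. Sci. Paris S\'er. A-B}, 280:A1511--A1514, 1975.

\bibitem{BB} H.~H. Bauschke and J.~M. Borwein. On the convergence of von Neumann's alternating projection algorithm for two sets. \emph{Set-Valued Anal.}, 1:185--212, 1993.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BNP} H.~H. Bauschke, D. Noll, and H.~M. Phan. Linear and strong convergence of algorithms involving averaged nonexpansive operators. \emph{J. Math. Anal. Appl.}, 421:1--20, 2015.

\bibitem{BLT} J.~M. Borwein, G. Li, and M.~K. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. \emph{SIAM J. Optim.}, 27:1--33, 2017. Numbering as in arXiv:1510.06823.

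\bibitem{BL} H. Br\'ezis and P.-L. Lions. Produits infinis de r\'esolvantes. \emph{Israel J. Math.}, 29:329--345, 1978.

\bibitem{Bruck} R.~E. Bruck. A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. \emph{Israel J. Math.}, 32:107--116, 1979.

\bibitem{CRZ} A. Cegielski, S. Reich, and R. Zalas. Regular sequences of quasi-nonexpansive operators and their applications. \emph{SIAM J. Optim.}, 28:1508--1532, 2018.

\bibitem{CSV} R. Cominetti, J.~A. Soto, and J. Vaisman. On the rate of convergence of Krasnosel'ski\u{\i}-Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.}, 199:757--772, 2014.

\bibitem{DY} D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}, pages 115--163. Springer, 2016.

\bibitem{GL} A. Genel and J. Lindenstrauss. An example concerning fixed points. \emph{Israel J. Math.}, 22:81--86, 1975.

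\bibitem{Hundal} H.~S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.}, 57:35--61, 2004.

\bibitem{KLN} U. Kohlenbach, G. L\'opez-Acedo, and A. Nicolae. Moduli of regularity and rates of convergence for Fej\'er monotone sequences. \emph{Israel J. Math.}, 232:261--297, 2019.

\bibitem{Lemaire} B. Lemaire. Stability of the iteration method for non expansive mappings. \emph{Serdica Math. J.}, 22:331--340, 1996.

\bibitem{Leventhal} D. Leventhal. Metric subregularity and the proximal point method. \emph{J. Math. Anal. Appl.}, 360:681--688, 2009.

\bibitem{LFP} J. Liang, J. Fadili, and G. Peyr\'e. Convergence rates with inexact non-expansive operators. \emph{Math. Program.}, 159:403--434, 2016.

\bibitem{Moreau} J.-J. Moreau. Un cas de convergence des it\'er\'ees d'une contraction d'un espace hilbertien. \emph{C. R. Acad. Sci. Paris S\'er. A-B}, 286:A143--A144, 1978.

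\bibitem{Ouyang} H. Ouyang. On the stability of Krasnosel'ski\u{\i}-Mann iterations. arXiv preprint, March 2022.

\bibitem{SD} H.~F. Senter and W.~G. Dotson, Jr. Approximating fixed points of nonexpansive mappings. \emph{Proc. Amer. Math. Soc.}, 44:375--380, 1974.

\bibitem{Valentine} F.~A. Valentine. A Lipschitz condition preserving extension for a vector function. \emph{Amer. J. Math.}, 67:83--93, 1945.

\end{thebibliography}

\end{document}
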